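# The Value of an Unaligned Source Graph: Minimax Regret of Transfer Learning Under Graphon Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A large source network can help to estimate the edge probabilities of a small target network even when the two share no nodes. We determine how much it can help. Such a source can at best reveal the target graphon, so we study the regret: the excess mean squared error over the posterior mean that knows this graphon. For dense $\alpha$-Hölder graphons, $n$ target nodes, and a sufficiently large source within Gromov–Wasserstein distance $\Delta$, the minimax regret is
$$x+\min\{1/n,\ \sqrt n\,x\},\qquad x=\min\{\Delta^2,\ n^{-2\alpha/(\alpha+1)}\},$$
up to logarithms and above an explicit floor on $\Delta$. The factor $\sqrt n$ is caused by phase transitions in the posterior of the latent positions, and it creates two thresholds. For $\alpha>3$, the target alone attains the oracle risk to first order. For $\alpha<3$ this is impossible in the worst case, and a source makes it possible exactly when $\Delta$ is below $n^{-3/4}$, up to logarithms. One estimator attains the rate without knowing $\Delta$.

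## 1 Introduction

Many networks are too small for their connection probabilities to be estimated well, while larger networks of a similar kind are available. This paper asks what those larger networks are worth.

**Graphon.** In the graphon model, node $i$ has a hidden position $u_i\sim\mathrm{Unif}[0,1]$, and edge $ij$ appears with probability $P_{ij}=f(u_i,u_j)$. For $\alpha$-Hölder $f$, the matrix $\mathbf P$ can be estimated with mean squared error $n^{-2\alpha/(\alpha+1)}+(\log n)/n$ [2, 3]. A semi-relaxed Gromov–Wasserstein (GW) estimator attains the same rate [4].

**Motivating example.** Suppose that $f$ is smooth and that a source reveals it exactly. The positions must still be estimated, so the error remains of order at least $1/n$. The minimax risk therefore changes by at most a logarithm. Yet the experiments of [1] show constant-factor gains from transfer on smooth graphons. To decide whether such gains can persist against the best target-only method, one has to subtract the error that no source can remove.

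**Transfer learning.** Minimax transfer rates are known for nonparametric regression [5]. Transfer between latent variable networks has been analyzed when the target nodes are a known subset of the source nodes [6]. The method GTrans [1] dispenses with node correspondence. It aligns smoothed estimates by GW transport and debiases when their distance is large. The theory in [1] concerns the alignment and gives no risk bound for the final estimator.

**Empirical Bayes.** Competing with an oracle that knows the prior is the empirical Bayes problem. For independent scalar observations with light-tailed priors, regret is at most the error of density estimation times logarithms [7, 8]. Bayes rules under a universal prior are studied in [9]. Under dependence, Han and Zhang [10] compete with a coordinatewise oracle, and Wu, Weinstein and Blei [11] develop methods for exchangeable arrays. We know of no earlier regret rates against the full posterior mean in a graphon model.

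Our contributions are as follows. (1) We find the minimax regret of unaligned transfer from a large source, and of target-only estimation, at every smoothness. (2) We prove a regret inequality for arbitrary Bernoulli mixtures, which yields an estimator that adapts to the domain shift. (3) We construct smooth graphons on which an error in the graphon is amplified by $\sqrt n$, so the logarithmic relation known for independent data fails for networks.

## 2 Preliminary

Write $\mathrm{MSE}(\hat{\mathbf P},\mathbf P)=n^{-2}\sum_{i\ne j}(\hat P_{ij}-P_{ij})^2$. The letter $e$ denotes an unordered pair of nodes, and $\mathbf A_{-e}$ is the adjacency matrix with that pair hidden. Constants $c,C>0$ depend only on the parameters $(\alpha,L,\kappa)$ below, and $n$ is large in terms of them.

### 2.1 Graphon Estimation

Fix $\alpha,L>0$ and $\kappa\in(0,1/2)$. Let $\mathcal F$ be the set of symmetric $f:[0,1]^2\to[\kappa,1-\kappa]$ with Hölder norm $\|f-1/2\|_{C^\alpha}\le L$, where $\alpha=1$ means Lipschitz. Put
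$$\beta=\frac{2\alpha}{\alpha+1},\qquad \bar\alpha=\min(\alpha,1),\qquad \bar\beta=\min(\beta,1).$$
We use two known facts.

* **(F1)** On an $N$-node graph from $f\in\mathcal F$, the least squares block estimator has expected MSE at most $C(N^{-\beta}+(\log N)/N)$ [2, Theorem 2.3].
* **(F2)** $\mathcal F$ has a sup-norm $\epsilon$-net of log-cardinality at most $C\epsilon^{-2/\alpha}$ [12].

### 2.2 Gromov–Wasserstein Distance

As in [1], domain shift is measured by the distance [13]
$$\mathrm{GW}^2(f,g)=\min_\pi\iint\big(f(u,u')-g(v,v')\big)^2\,d\pi(u,v)\,d\pi(u',v'),$$
where $\pi$ ranges over couplings of two uniform variables. Note that $\mathrm{GW}(f,g)\le\|f-g\|_2\le1$.

## 3 Transfer Learning Against the Graphon Oracle

### 3.1 Problem Setup

We observe a target graph $\mathbf A$ on $n$ nodes from $f\in\mathcal F$ and an independent source graph on $N\ge n$ nodes from $g\in\mathcal F$. All positions are independent, uniform and unobserved. The *oracle* is $\mathbf P^*=\mathbb E_f[\mathbf P\mid\mathbf A]$. For any estimator based on both graphs,
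$$\mathrm{Reg}(\hat{\mathbf P}):=\mathbb E\,\mathrm{MSE}(\hat{\mathbf P},\mathbf P)-\mathbb E\,\mathrm{MSE}(\mathbf P^*,\mathbf P)=\mathbb E\,\mathrm{MSE}(\hat{\mathbf P},\mathbf P^*)\ge0 .$$
Let $\mathcal R(n,N,\Delta)$ be the minimax regret over $f,g\in\mathcal F$ with $\mathrm{GW}(f,g)\le\Delta$. Let $\mathcal M(n,N,\Delta)$ be the minimax expected MSE over the same pairs.

### 3.2 Proposed Method

**Overview.** We turn the source into a prior $\nu$ on target probability matrices and report leave-one-out posterior means.

**Transferring step.** Keep at most $\lceil n^{2/\bar\beta}\rceil$ source nodes. Let $\hat{\mathbf P}_s$ be the estimator in (F1), clipped to $[\kappa,1-\kappa]$, with diagonal $1/2$. The prior $\nu_s$ assigns each target node $i$ to an independent uniform source node $z_i$ and proposes the matrix $(\hat P_{s,z_iz_j})$.

**Protection step.** Let $\mathcal N\subset\mathcal F$ be the net in (F2) with $\epsilon=n^{-\beta/2}$. Cut $[0,1]$ into $\lceil n^{1/\bar\alpha}\rceil$ equal intervals. The prior $\nu_t$ draws a uniform $h\in\mathcal N$ and independent uniform midpoints $z_i$, and proposes $(h(z_i,z_j))$. With $w=1/(2|\mathcal N|)$, our estimator is
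$$\nu=(1-w)\nu_s+w\nu_t,\qquad \hat P_e=\mathbb E_\nu[P_e\mid\mathbf A_{-e}].\tag{1}$$
Under $\nu_s$, this is the projection step of GTrans, with the transport weights replaced by the joint posterior law of $(z_i,z_j)$. No threshold on the GW distance has to be chosen.

## 4 Theoretical Properties

Define
$$\Psi(x)=x+\min\{1/n,\sqrt n\,x\},\qquad x_0=\max\{n^{-2}\log n,\ n^{-5/2+1/(2\alpha+1)}\}.$$
The floor $x_0$ equals $n^{-2}\log n$ for $\alpha\ge1/2$, and it is always polynomially smaller than $n^{-3/2}$. Proofs are in the appendix.

**Theorem 4.1 (minimax regret).** *Suppose $\Delta^2\ge\max\{x_0,N^{-\bar\beta}\}$, and let $x=\min\{\Delta^2,n^{-\beta}\}$. Then*
$$c\,\Psi(x)/\log^{3/2}n\ \le\ \mathcal R(n,N,\Delta)\ \le\ C\,\Psi(x)\log^2n .$$
*The minimax regret without a source satisfies the same bounds with $x=n^{-\beta}$.*

Up to logarithms, this gives the following picture.

| Smoothness | Regret without a source | A large source lowers it when |
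|---|---|---|
| $\alpha<1$ | $n^{-2\alpha/(\alpha+1)}$ | $\Delta\ll n^{-\alpha/(\alpha+1)}$ |
| $1\le\alpha\le3$ | $n^{-1}$ | $\Delta\ll n^{-3/4}$ |
| $\alpha>3$ | $n^{-3/2+2/(\alpha+1)}$ | $\Delta\ll n^{-\alpha/(\alpha+1)}$ |

The upper bound rests on an inequality that uses no graph structure. Informally, a prior of entropy $H$ that is wrong by $K\le H$ nats has total regret at most about $K\sqrt H$.

**Theorem 4.2 (regret inequality).** *Let $d\ge3$, let $\theta$ be a random vector in $[\kappa,1-\kappa]^d$, and given $\theta$ let $X_e\sim\mathrm{Ber}(\theta_e)$ independently. Let $\nu$ be a prior on a finite family $(\theta^z)$ of vectors in $[\kappa,1-\kappa]^d$, with $\sum_z\sqrt{\nu(z)}\le e^H$. Put $a_e=\mathbb E[\theta_e\mid X_{-e}]$, and let $b_e$ be the same posterior mean computed under $\nu$. Suppose that $\theta$ can be coupled with an index $z$ of some law $\mu$ so that*
$$R=\log d+\|\theta-\theta^z\|_2^2+\log_+\frac{\mu(z)}{\nu(z)}$$
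*satisfies $\mathbb ER\le K$ and $\mathbb ER^2\le K(K+H)$. Then, with $C$ depending only on $\kappa$,*
$$\mathbb E\|b-\theta\|_2^2\le C(K+H),\qquad \mathbb E\|b-a\|_2^2\le CK\sqrt{(K+H)\log d}.$$

The next two results hold for every source size $N\ge n$ and every shift.

**Theorem 4.3 (adaptive upper bound).** *Let $f,g\in\mathcal F$ and $x_+=\min\{n^{-\beta},\ \mathrm{GW}^2(f,g)+N^{-\bar\beta}\}$. The estimator (1) satisfies*
$$\mathrm{Reg}(\hat{\mathbf P})\le C\,\Psi(x_++x_0)\log^2n,\qquad \mathbb E\,\mathrm{MSE}(\hat{\mathbf P},\mathbf P)\le C(x_++1/n)\log n .$$

In particular, an unrelated source never pushes the regret above the target-only minimax rate by more than logarithms.

**Theorem 4.4 (lower bounds).**

*(a) If $\alpha>1$ and $f\in\mathcal F$ is not constant, the oracle's expected MSE is at least $c_f/n$ for large $n$, where $c_f>0$.*

*(b) Let $x_1=\min\{n^{-\beta},\Delta^2+N^{-\beta}\}$. Then $\mathcal M\ge c(x_1+1/n)$ and $\mathcal R\ge cx_1-C(\log n)/n$.*

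*(c) Let $x_-=\min\big\{n^{-\beta},\ \Delta^2+\min\{N^{-\beta},\ n/(N^2\log n)\}\big\}$. If $x_-\ge n^{-2}\log n$, then*
$$\mathcal R(n,N,\Delta)\ge c\min\{1/n,\ \sqrt n\,x_-/\log^{3/2}n\}.$$

**Remark 4.5 (smoothness three).** For $\alpha>3$, a target-only estimator has regret $o(1/n)$. By (a), its risk is $1+o(1)$ times the oracle risk for every nonconstant $f$, so no source can improve on it by a constant factor. For $\alpha<3$, part (c) shows that every target-only estimator has regret at least $c/n$ on some graphon.

**Remark 4.6 (risk and source size).** For all $n\le N$ and all $\Delta$, the minimax risk is $x_1+1/n$ up to one logarithm. The regret is more demanding. For Lipschitz graphons with $\Delta=0$, a source with $N\ll n^{5/4}$ nodes leaves it at $1/n$, while $N\gg n^{3/2}$ nodes make it $o(1/n)$, both up to logarithms.

## 5 Conclusion and Future Work

We determined the value of a large unaligned source graph in terms of smoothness and GW distance. Several limitations remain. First, when $\Delta^2<N^{-\bar\beta}$ our regret bounds need not match, and we have not located the Lipschitz source-size threshold between $n^{5/4}$ and $n^{3/2}$. Second, the estimator uses $(\alpha,L,\kappa)$, and we do not claim that it is efficiently computable. Third, we treat only probabilities bounded away from $0$ and $1$. Finally, the hard graphons depend on $n$, and a fixed graphon may allow smaller regret.

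# Appendix

## A Standard Tools

Besides the inequalities of Hoeffding, Bernstein, McDiarmid and Pinsker, we use the following.

| Tool | Statement |
|---|---|
| Donsker–Varadhan | $\mathbb E_PG\le\mathrm{KL}(P\Vert Q)+\log\mathbb E_Qe^G$. |
| Convex concentration [19] | A convex $1$-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by more than $y$ with probability at most $Ce^{-cy^2}$. |
| Operator norm [20, §4.4] | A symmetric matrix of order at most $n$, with independent, centered, bounded upper entries, has norm at most $C\sqrt n$ with probability at least $1-4e^{-n}$. |

Auxiliary symbols are local to each appendix.

## B Proof of Theorem 4.1

The hypothesis gives $x_++x_0\le3x$, so Theorem 4.3 yields the upper bound. Also $x_1,x_-\ge x\ge n^{-2}\log n$. If $x\ge C'(\log n)/n$ for a large $C'$, Theorem 4.4(b) gives $\mathcal R\ge c\Psi(x)$. Otherwise $\Psi(x)\le C\min\{(\log n)/n,\sqrt n\,x\}$, and Theorem 4.4(c) gives the lower bound.

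For the last claim take $\Delta=1$ and $N=n$. A target-only estimator is a particular transfer estimator, which gives the lower bound. For the upper bound, run (1) on a source simulated from the constant graphon $1/2$. ∎

## C Proof of Theorem 4.2

The first step is a discrete relative of the identity between mismatched estimation and relative entropy [14]. The use of sequential predictors follows [15].

Draw $X$ independently of $z$ given $\theta$. For $w\in[\kappa,1-\kappa]^d$, let $w[\cdot]$ be the product Bernoulli law with mean $w$. Let $p$ be the law of $X$, let $\mathbb Q(z,x)=\nu(z)\theta^z[x]$, and let $q$ be the $x$-marginal of $\mathbb Q$. Then $a_e=p(X_e=1\mid X_{-e})$ and $b_e=q(X_e=1\mid X_{-e})$. Order the coordinates and define
$$\ell=\log\frac{p(X)}{q(X)},\qquad r_e=q(X_e=1\mid X_{<e}),$$
$$S(w)=\sum_e\frac{(w_e-r_e)(X_e-w_e)}{w_e(1-w_e)},\qquad V(w)=\|w-r\|_2^2 .$$
Finally, draw $\tilde z\sim\mathbb Q(\cdot\mid X)$ and put $\tilde\theta=\theta^{\tilde z}$.

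**Step 1: integration by parts.** Changing $X_e$ from $0$ to $1$ increases $\ell$ by $\operatorname{logit}a_e-\operatorname{logit}b_e$ and does not change $r_e$. Conditioning first on $(\theta,X_{-e})$ and then on $X_{-e}$ gives
$$\mathbb E[S(\theta)\ell]=\sum_e\mathbb E\big[(a_e-r_e)(\operatorname{logit}a_e-\operatorname{logit}b_e)\big].$$
The $e$th term of $S(w)$ is $1-r_e/w_e$ if $X_e=1$, and $1-(1-r_e)/(1-w_e)$ otherwise. By Bayes' rule, $\mathbb E[1/\tilde\theta_e\mid X]=1/b_e$ in the first case, and $\mathbb E[1/(1-\tilde\theta_e)\mid X]=1/(1-b_e)$ in the second. Hence
$$\mathbb ES(\tilde\theta)=\mathbb ES(b)=\sum_e\mathbb E\,\frac{(b_e-r_e)(a_e-b_e)}{b_e(1-b_e)} .$$
For scalars $b,r\in(0,1)$, the function $\phi(a)=(a-r)(\operatorname{logit}a-\operatorname{logit}b)$ satisfies
$$\phi(b)=0,\qquad\phi'(b)=\frac{b-r}{b(1-b)},\qquad\phi''(a)=\frac{a(1-r)+r(1-a)}{a^2(1-a)^2}\ge4 .$$
Therefore
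$$2\,\mathbb E\|a-b\|_2^2\le\mathbb E[S(\theta)\ell]-\mathbb ES(\tilde\theta).\tag{C1}$$

**Step 2: two supermartingales.** If $X\sim w[\cdot]$, then for every real $\lambda$,
$$\mathbb E\,e^{\lambda S(w)-C\lambda^2V(w)}\le1,\qquad \mathbb E\Big[\sqrt{q(X)/w[X]}\;e^{V(w)/2}\Big]\le1 .\tag{C2}$$
Both follow by conditioning on one coordinate at a time. The first uses Hoeffding's lemma. The second uses $\sqrt{w_er_e}+\sqrt{(1-w_e)(1-r_e)}\le e^{-(w_e-r_e)^2/2}$. Since $q\ge\nu(z)\theta^z[\cdot]$, it follows that
$$\mathbb E_{\mathbb Q}\,e^{V(\theta^z)/2}\le\sum_z\sqrt{\nu(z)}\le e^H.\tag{C3}$$

**Step 3: the first term of (C1).** Let $\ell'=\log\frac{\mu(z)\theta[X]}{\nu(z)\theta^z[X]}$. For every nonnegative $G(z,X)$ we have $\mathbb E[Ge^{-\ell'}]\le\mathbb E_{\mathbb Q}G$. Also,
$$\mathbb E\Big[\frac{\theta[X]}{\theta^z[X]}\,\Big|\,\theta,z\Big]=\prod_e\Big(1+\frac{(\theta_e-\theta_e^z)^2}{\theta^z_e(1-\theta^z_e)}\Big)\le e^{C\|\theta-\theta^z\|_2^2}.$$
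Thus each of
$$e^{\ell'-CR},\qquad e^{\ell-\ell'},\qquad e^{-\ell},\qquad e^{V(\theta^z)/2-H-\ell'}$$
has mean at most one. Apply Markov's inequality to these four variables. Apply it also to the first part of (C2), conditionally on $(\theta,z)$, with $\lambda=\pm\sqrt{(\log d)/(H+R)}$. Recall that $R\ge\log d$ and $V(\theta)\le2V(\theta^z)+2R$. Outside an event of probability $6d^{-2}$, we obtain
$$|\ell|\le CR,\qquad V(\theta)\le C(H+R),\qquad|S(\theta)|\le C\sqrt{(H+R)\log d}.$$
The three left sides are always at most $Cd$. Hence $D:=\mathbb E\ell\le CK$ and $\mathbb EV(\theta)\le C(H+K)$. By Cauchy–Schwarz,
$$\mathbb E|S(\theta)\ell|\le C\sqrt{\log d}\,\sqrt{\mathbb ER\cdot\mathbb E[R(H+R)]}+C\le CK\sqrt{(K+H)\log d}.$$

**Step 4: the second term of (C1).** The law of $(\tilde z,X)$ has KL divergence $D$ from $\mathbb Q$. Donsker–Varadhan with (C3) gives $\mathbb EV(\tilde\theta)\le2(D+H)$. With (C2) it gives
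$$-\mathbb ES(\tilde\theta)\le\inf_{\lambda>0}\{D/\lambda+C\lambda\,\mathbb EV(\tilde\theta)\}\le C\sqrt{K(K+H)}.$$
Since $K\ge1$, (C1) yields the second claim of the theorem.

For the first claim, $\mathbb Q(\cdot\mid X_{-e})\le\kappa^{-1}\mathbb Q(\cdot\mid X)$. Jensen's inequality therefore gives $\mathbb E\|b-r\|_2^2\le\kappa^{-1}\mathbb EV(\tilde\theta)$. Combine this with the bound on $\mathbb EV(\theta)=\mathbb E\|\theta-r\|_2^2$. ∎

## D Proof of Theorem 4.3

Let $a_e=\mathbb E_f[P_e\mid\mathbf A_{-e}]$ and $v_e=\mathrm{Var}_f(P_e\mid\mathbf A_{-e})$. We compare $\hat P_e$ with $a_e$, and then $a_e$ with $P^*_e$.

### D.1 Comparison with the leave-one-out oracle

Discarding source nodes increases $N^{-\bar\beta}$ by at most $n^{-2}$, so we may assume $\log N\le C\log n$. Condition on the source graph and its positions. By the choice of $w$,
$$\sum_z\sqrt{\nu(z)}\le N^{n/2}+\lceil n^{1/\bar\alpha}\rceil^{n/2}\le e^H,\qquad H=Cn\log n .$$
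We give two couplings for Theorem 4.2.

*Coupling with $\nu_t$.* Take the net point nearest to $f$, and round each $u_i$ to its midpoint. Then $\mu/\nu=2|\mathcal N|^2$, and (F2) gives $R\le Cn^{2-\beta}$ deterministically.

*Coupling with $\nu_s$.* Cut $[0,1]$ into $k=\lceil N^{1/(\bar\alpha+1)}\rceil$ equal intervals, containing $N_1,\dots,N_k$ source positions. Outside an event of probability $N^{-2}$, whose contribution is negligible,
$$\max_j|kN_j/N-1|\le\eta:=C\sqrt{k(\log N)/N}\le1/2 .$$
Draw $(u_i,u_i')$ independently from an optimal GW coupling. Let $z_i$ be uniform among the source nodes in the interval of $u_i'$. The $z_i$ are independent, and each takes any given value with probability at most $2/N$.

Let $T=\sum_{i<j}(P_{ij}-\hat P_{s,z_iz_j})^2$, and let $\mathbf P_s$ be the true source matrix. Then
$$\mathbb ET\le Cn^2\big(\mathrm{GW}^2(f,g)+k^{-2\bar\alpha}+\mathrm{MSE}(\hat{\mathbf P}_s,\mathbf P_s)+1/N\big).$$
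The summands lie in $[0,1]$ and are independent for disjoint pairs, so $\mathbb ET^2\le(\mathbb ET)^2+2n\,\mathbb ET$. Since the numbers $kN_j/N-1$ sum to zero,
$$\mathbb E\frac{\mu(z)}{\nu_s(z)}=\Big(\sum_j\frac{N}{k^2N_j}\Big)^n\le e^{2n\eta^2}.$$
Hence $\mathbb E\log_+^2(\mu/\nu)\le C(1+n\eta^2)^2$. Theorem 4.2 therefore applies with $K=C(\log n+\mathbb ET+n\eta^2)$. Here
$$n\eta^2\le CnN^{-\bar\beta/2}\log n\le C(1+n^2N^{-\bar\beta})\log n.$$

Use the better of the two couplings. By (F1), the average of $K$ over the source is at most $C(1+n^2x_+)\log n$. The first bound of Theorem 4.2 now gives the MSE claim. Since $\mathbb E\|b-a\|_2^2\le\mathbb E\|b-\theta\|_2^2$, its two bounds together give the conditional estimate
$$\mathbb E\sum_e(\hat P_e-a_e)^2\le C\sqrt{\log n}\,\big(K+\min\{H,K\sqrt H\}\big).$$
This is concave and increasing in $K$. Averaging over the source yields
$$n^{-2}\,\mathbb E\sum_e(\hat P_e-a_e)^2\le C\,\Psi(x_++n^{-2})\log^2n.\tag{D1}$$

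We may also apply Theorem 4.2 to the grid prior built from $f$ itself, with $K=C\log n$. By symmetry among pairs, this gives
$$\mathbb E(P_e^*-P_e)^2\le\mathbb Ev_e\le C(\log n)/n.\tag{D2}$$

### D.2 Comparison with the full oracle

We need an auxiliary entrywise bound, proved by a form of neighborhood smoothing [16].

**Lemma D.1.** *Let $\tau=((\log n)/n)^{\bar\alpha/(2\bar\alpha+1)}$. Some function $\tilde P_{12}\in[0,1]$ of $f$ and $\mathbf A_{-12}$ satisfies $|\tilde P_{12}-P_{12}|\le C\tau$ with probability at least $1-n^{-3}$.*

*Proof.* Write $\approx$ for equality up to $O(\tau)$. Cut $[0,1]$ into $k=\lceil\tau^{-1/\bar\alpha}\rceil$ equal intervals and put $m=n/(2k)$, so that $\sqrt{(\log n)/m}\le C\tau$. Let $U=\{3,\dots,n\}$. Write $A(I,J)$ and $P^w(I,J)$ for the averages of $A_{ij}$ and $f(w_i,w_j)$ over $I\times J$. Write $f(I,y)$ for the average of $f(u_i,y)$ over $i\in I$.

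Call $w\in[0,1]^U$ *admissible* if each interval contains at least $m$ of its coordinates and $|A(I,J)-P^w(I,J)|\le C\tau$ for all $I,J\subset U$ of size at least $m$. There are at most $n^{2j}$ pairs of sets with sizes $i\le j$. So Hoeffding's and Bernstein's inequalities show that the true $u$ is admissible with probability at least $1-n^{-4}$. Work on this event, and choose an admissible $w$ using only the graph on $U$.

Let $(C_a)$ and $(D_r)$ be the partitions of $U$ by the intervals of $u$ and of $w$. For $x$ in interval $a$, put $\lambda^x_r=|C_a\cap D_r|/|C_a|$. For $y$ in interval $b$, admissibility and Hölder continuity give
$$f(x,y)\approx P^u(C_a,C_b)\approx P^w(C_a,C_b)\approx\sum_r\lambda^x_rP^w(D_r,C_b)\approx\sum_r\lambda_r^xP^u(D_r,C_b).$$
Thus $f(x,y)\approx\sum_r\lambda^x_rf(D_r,y)$, uniformly in $x$ and $y$.

With probability at least $1-n^{-4}$, we have $A(D_r,\{2\})\approx f(D_r,u_2)$ for all $r$. Choose $J\subset U$ with $|J|\ge m$ to minimize $\max_r|A(D_r,J)-A(D_r,\{2\})|$. The minimum is $O(\tau)$, as the class $C_b$ corresponding to $u_2$ shows.

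Set $\tilde P_{12}=A(\{1\},J)$. The set $J$ does not use row $1$, so with probability at least $1-n^{-4}$,
$$\tilde P_{12}\approx f(J,u_1)\approx\sum_r\lambda_r^{u_1}P^u(D_r,J)\approx\sum_r\lambda_r^{u_1}f(D_r,u_2)\approx f(u_1,u_2).\qquad∎$$

Bayes' rule gives
$$P^*_e-a_e=\frac{(A_e-a_e)\,v_e}{a_e(1-a_e)}.\tag{D3}$$
The variance $v_e$ is a function of $\mathbf A_{-e}$, and it is at most $\mathbb E[(\tilde P_e-P_e)^2\mid\mathbf A_{-e}]$. By the lemma and (D2),
$$\mathbb Ev_e^2\le\mathbb E[v_e(\tilde P_e-P_e)^2]\le C\tau^2(\log n)/n+n^{-3}\le C\,\Psi(x_0)\log^2n .$$
Together with (D1) and (D3), this proves the regret bound. ∎

## E Proof of Theorem 4.4

### E.1 Parts (a) and (b)

(a) There is a rectangle $I\times J$ on which $|\partial_1f|$ is bounded below. Pair up a fixed fraction of $I$ into pairs $\{x,x+n^{-1/2}\}$. Reveal all positions except $u_1$, and reveal the pair containing $u_1$ if there is one. The two possible laws of row $1$ have bounded KL divergence. Their means differ by at least a constant times $n^{-1/2}$ whenever $u_j\in J$. Le Cam's two-point bound gives $\mathbb E\sum_j(P^*_{1j}-P_{1j})^2\ge c_f$.

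(b) Part (a), applied to one fixed smooth graphon, gives $\mathcal M\ge c/n$ for every $\alpha$. For the term $x_1$, consider two cases:

* $\epsilon^2=\min\{\Delta^2,n^{-\beta}\}>0$, with $g\equiv1/2$ and $M=n$;
* $\epsilon^2=N^{-\beta}$, with $g=f$ and $M=N$.

Let $k=\lceil\epsilon^{-1/\alpha}\rceil$, let $\psi$ be a smooth bump supported in $(0,1)$, and let $W$ be a uniform symmetric sign matrix. Take
$$f(x,y)=\tfrac12+c'\epsilon\sum_{a,b=0}^{k-1}W_{ab}\psi(kx-a)\psi(ky-b),$$
with $c'$ small. Reveal all positions. The sign that governs $P_{12}$ affects at most $C(1+M/k)^2$ observations on average. The expected KL divergence between its two values is therefore at most $Cc'^2\epsilon^2(1+M/k)^2\le Cc'^2$. By Pinsker's inequality, the Bayes risk for $P_{12}$ is at least $c\epsilon^2$. Hence $\mathcal M\ge cx_1$, and (D2) gives the bound on $\mathcal R$.

### E.2 The construction for part (c)

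The graphon has three parts. The first makes a coordinate $s$ of each node visible in its degree. The second carries hidden labels $\sigma$ through a sparse rank-one signal, a model known to have a discontinuous recovery transition [17, 18]. The third carries a message $W$ that can be read only once the labels are recovered.

Fix a smooth $\zeta:[0,1]\to[0,1]$ that vanishes near the endpoints, has maximum $1$, and satisfies $\zeta'\ne0$ wherever $0<\zeta<1$. Cut $[0,1]$ into equal intervals $J_0,\dots,J_Q$, and define:

* $\omega(u)$, a rescaled copy of $\zeta$ on $J_0$, and zero elsewhere;
* $s(u)$, a rescaled copy of $\zeta$ on each of $J_1,\dots,J_Q$, and zero on $J_0$;
* $\sigma(u)=\mathbf 1_{J_1}(u)-\mathbf 1_{J_2}(u)$.

Write $s_i=s(u_i)$, and similarly $\omega_i$ and $\sigma_i$. On $[1/5,4/5]$, the density of $s_i$ is bounded above and below independently of $Q$. Given any value $s_i>0$, the label $\sigma_i$ is symmetric, and it is nonzero with probability $p=2/Q$. When $s_i=0$ the label will play no role, so we redraw it from this law. The labels are then i.i.d. and independent of $(s,\omega)$.

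Fix nonzero smooth functions $\chi_1,\chi_2$ with values in $[0,1]$, supported in $(1/5,2/5)$ and $(3/5,4/5)$ respectively. Let $\psi$ be smooth and $1$-periodic with values in $[0,1]$, equal to $0$ within $\gamma$ of the integers and to $1$ at distance at least $2\gamma$ from them. Put $\chi_3(s)=\chi_1(s)\psi(ks)$, and let $W$ be a uniform symmetric sign matrix indexed by $0,\dots,k-1$. With primes denoting values at $u'$, define for $t\in[0,1]$
$$\begin{aligned}2f_{t,W}(u,u')-1={}&tc_0\,(s\omega'+\omega s'-Q\omega\omega')\\&+t\sigma\sigma'\frac{\lambda}{\sqrt n}\big(\chi_1(s)\chi_2(s')+\chi_2(s)\chi_1(s')\big)\\&+t\sigma\sigma'\,\delta\,W_{\lfloor ks\rfloor,\lfloor ks'\rfloor}\,\chi_3(s)\chi_3(s').\end{aligned}\tag{E1}$$
The three terms have disjoint supports.

Set $\lambda=1/(3p)$, $\rho=p^2/6$ and $\Lambda=\sqrt{n\log n}$. We choose constants in this order: $Q$ large; then $\gamma$, $c_0$, $c_*$ small; then $K_0$ large. Assume
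$$1\le k\le c_*\sqrt{n/\log n},\qquad\delta\le\min\{c_*k^{-\alpha},k/n\},\qquad K:=n^2\delta^2\in[K_0,\Lambda].\tag{E2}$$
The Hölder norm of (E1) is $O(c_0+n^{-1/2}+\delta k^\alpha)$. Thus $f_{t,W}\in\mathcal F$ and $|2f_{t,W}-1|\le1/2$.

Let $\mathcal U$ contain each index pair $a\le b$ independently with probability $1/2$. Let the side information $\Xi$ consist of $\mathcal U$ and the entries of $W$ outside $\mathcal U$. Write $I(t)=I(W;\mathbf A\mid\Xi)$ for the conditional mutual information under $f_{t,W}$.

**Proposition E.1.** *Under (E2), some $t\in[c,1]$ satisfies $I'(t)\ge cnK/(\Lambda\log(e\Lambda/K))$.*

### E.3 Proof of Proposition E.1

Put $Y_e=2A_e-1$. Let $p_t$ be any fixed mixture of product laws on signs whose means are proportional to $t$, and let $m_e=\mathbb E[Y_e\mid Y_{-e}]$. The product rule gives $t\,\partial_tp_t(y)=\frac12\sum_ep_t(y_{-e})m_ey_e$. Hence
$$t\frac{d}{dt}\mathbb E\log p_t(Y)=\sum_e\mathbb E\,\varphi(m_e),\qquad\varphi(m)=m\operatorname{artanh}m\ge m^2.\tag{E3}$$

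Let $h_e(\sigma)$ be the sum of the last two terms of (E1) at the pair $e$. Note that $|h_e|\le t\lambda/\sqrt n$. Define
$$Z=\mathbb E_{\sigma'}\prod_e(1+h_e(\sigma')Y_e),\qquad F(t)=\mathbb E\log Z,\qquad\Gamma=\sum_eh_e(\sigma)h_e(\sigma'),$$
where $\mathbb E_{\sigma'}$ averages a second label vector over its prior. A superscript $\circ$ denotes the same objects with the third term of (E1) omitted from $h$.

Given $(s,\omega,W)$, the variable $Z$ is the likelihood ratio of $Y$ against the law with $h=0$. That law does not depend on $W$, so
$$I(t)\le I(W;\mathbf A\mid s,\omega,\Xi)\le F(t).\tag{E4}$$

**Step 1: small overlaps contribute little.** This is a truncated second moment calculation, as in [18]. Let $M_r=\sum_i\chi_r(s_i)^2\sigma_i\sigma_i'$. Then
$$\Gamma^\circ=t^2\lambda^2M_1M_2/n,\qquad\Gamma\le\Gamma^\circ+\delta^2M_3^2/2\le\frac{\lambda^2}{2n}(M_1^2+M_2^2+M_3^2).$$
Suppose that $\sigma$ and $\sigma'$ are independent. Bernstein's inequality gives $\mathbb P(|M_r|>y)\le2e^{-y^2/(3np^2)}$ for $y\le np^2$. The event $\Gamma>x$ forces $M_r^2>6np^2x$ for some $r$. Hence $\mathbb P(\Gamma>x)\le6e^{-2x}$ for $0\le x\le\rho n$, and
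$$\mathbb E_{\rm ind}\big[e^\Gamma\mathbf 1\{\Gamma\le\rho n\}\big]\le7 .$$
Now let $\sigma'$ instead be drawn from the posterior given $(Y,s,\omega,W)$. For any set $B\subset\mathbb R$, averaging over $Y$ gives
$$\mathbb E\big[Z\,\mathbf 1\{\Gamma\in B\}\big]=\mathbb E_{\rm ind}\Big[\mathbf 1\{\Gamma\in B\}\prod_e\big(1+h_e(\sigma)h_e(\sigma')\big)\Big]\le\mathbb E_{\rm ind}\big[e^\Gamma\mathbf 1\{\Gamma\in B\}\big].\tag{E5}$$
The same statements hold for $Z^\circ$ and $\Gamma^\circ$.

**Step 2: concentration.** For $y=\pm1$, we have $\log(1+hy)=y\operatorname{artanh}h+\frac12\log(1-h^2)$. So, given the positions, $\log Z^\circ$ is a convex $C\sqrt n$-Lipschitz function of $Y$.

Deleting node $i$ divides $Z^\circ$ by an average of $\prod_j(1+h^\circ_{ij}(\sigma')Y_{ij})$, with weights that do not involve row $i$. Jensen's inequality, applied once to the expectation over row $i$ and once to this average, puts the expected logarithm of this factor in $[-2\lambda^2,\lambda^2]$. Thus $\mathbb E[\log Z^\circ\mid u]$ has bounded differences. Convex concentration and McDiarmid's inequality give
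$$\mathbb P(|\log Z^\circ-F^\circ|>C\Lambda)\le n^{-3}.\tag{E6}$$
Averaging over the edges that carry the third term gives $\mathbb E[Z/Z^\circ]\le e^{K/2}$. By data processing, Jensen's inequality and Markov's inequality,
$$F^\circ\le F\le F^\circ+K/2,\qquad\mathbb P(\log Z>F+C\Lambda)\le2n^{-3}.\tag{E7}$$

Keeping only $\sigma'=\sigma$ in $Z^\circ$ shows that, at $t=1$,
$$F(1)\ge\tfrac12\mathbb E\sum_eh_e^\circ(\sigma)^2-n\,\mathrm{Ent}(\sigma_1)=\tfrac{n-1}{18}\,\mathbb E\chi_1(s_1)^2\,\mathbb E\chi_2(s_1)^2-n\,\mathrm{Ent}(\sigma_1).$$
The Shannon entropy $\mathrm{Ent}(\sigma_1)$ tends to zero as $Q\to\infty$. We fix $Q$ so that $F(1)\ge cn$.

**Step 3: the transition is narrow.** Let $\sigma'$ be the posterior draw, and put $\pi=\mathbb P(\Gamma>\rho n)$. Split $\mathbb E\log Z$ according to this event. Using $\log Z\le Z$, (E5), (E7) and $|\log Z|\le Cn^{3/2}$, we obtain
$$F\le8+\pi(F+C\Lambda).$$
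Since $\mathbb E[1/Z]=1$, (E5) also gives
$$\mathbb P(\Gamma<-2x)\le\mathbb P(Z<e^{-x})+e^xe^{-2x}\le2e^{-x}.$$
Hence $\mathbb E\Gamma\ge\rho n\pi-4$.

Condition on $(s,\omega,W)$ and consider pairs of nodes with $s_i,s_j>0$. Let $m_e$ and $\bar m_e$ be the posterior means of $h_e(\sigma)$ given $Y_{-e}$ and given $Y$. Then $\mathbb E\Gamma=\mathbb E\sum_e\bar m_e^2$. As in (D3), $|\bar m_e-m_e|\le C/n$. Applying (E3) to these pairs shows that $F$ is nondecreasing and that
$$F'\ge tF'\ge\tfrac12\mathbb E\Gamma-C\ge\frac{\rho n}{2}\cdot\frac{F-8}{F+C\Lambda}-C .$$
For any fixed $C_1$, it follows that
$$F'\ge cnF/\Lambda\qquad\text{whenever }16\le F\le C_1\Lambda.\tag{E8}$$
If $t^2\lambda^2\le\rho$, then $\Gamma\le\rho n$ always, and so $F\le7$. Thus $F(t)\ge16$ implies $t\ge\sqrt\rho/\lambda$.

**Step 4: recovering the labels.** Suppose $F(t)\ge C_1\Lambda$, with $C_1$ large. Split the nodes by index into two halves. Let $\hat s_i$ be the average of $Y_{ij}$ over $j$ in the opposite half, divided by $tc_0\int\omega$. The integral of (E1) over $u'$ equals $tc_0s\int\omega$. By Hoeffding's inequality, the event
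$$\mathcal E=\Big\{\max_i|\hat s_i-s_i|\le\eta\Big\},\qquad\eta=C\sqrt{(\log n)/n},$$
has probability at least $1-n^{-4}$. For small $c_*$ we have $\eta<\gamma/k$.

Define $\hat h^\circ$ by substituting $\hat s$ for $s$ in $h^\circ$. Draw $\hat\sigma$ from the label prior reweighted by $\prod_e(1+\hat h_e^\circ(\cdot)Y_e)$. We claim that, with probability $1-o(1)$,
$$\max_{\sigma'}\Big|\sum_e\log\frac{1+\hat h_e^\circ(\sigma')Y_e}{1+h_e^\circ(\sigma')Y_e}\Big|\le Cn\eta\le C\Lambda.\tag{E9}$$

On $\mathcal E$, we have $|\hat h^\circ_e-h^\circ_e|\le C\eta/\sqrt n$. So the nonlinear parts of the logarithms contribute at most $Cn\eta$. The linear part is $t\lambda n^{-1/2}(\hat\xi_1^\top Y\hat\xi_2-\xi_1^\top Y\xi_2)$, where $Y$ has zero diagonal, $\xi_r=(\sigma_i'\chi_r(s_i))_i$, and $\hat\xi_r$ uses $\hat s$. These vectors have norm at most $\sqrt n$, satisfy $\|\hat\xi_r-\xi_r\|_2\le C\eta\sqrt n$, and are supported on $\{i:s_i>0\}$. Given the positions and $W$, the entries of $Y$ on this set are independent with means $O(n^{-1/2})$. That submatrix therefore has operator norm $O(\sqrt n)$ with high probability, which proves (E9).

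By Step 1 and Markov's inequality, the terms of $Z^\circ$ with $\Gamma^\circ\le\rho n$ sum to at most $n$ with probability at least $1-7/n$. By (E6) and (E7), $\log Z^\circ\ge(C_1-C)\Lambda$ with high probability. For large $C_1$, (E9) then shows that $\Gamma^\circ(\sigma,\hat\sigma)>\rho n$ with probability $1-o(1)$. On that event, $|M_1(\sigma,\hat\sigma)|\ge\rho n/\lambda^2$.

Put $y_i=\sigma_i\hat\sigma_i\chi_1(\hat s_i)\chi_3(s_i)$. On $\mathcal E$,
$$\Big|\sum_iy_i-M_1(\sigma,\hat\sigma)\Big|\le C\eta n+\#\{i:\chi_3(s_i)\ne\chi_1(s_i)\}.$$
With high probability, the count is at most an absolute constant times $\gamma n$. For small $\gamma$, we conclude that
$$\mathbb P\Big(\Big|\sum_iy_i\Big|\ge\frac{\rho n}{2\lambda^2}\Big)=1-o(1).\tag{E10}$$

**Step 5: reading the message.** For $a\le b$, let
$$T_{ab}=\sum\hat\sigma_i\hat\sigma_j\chi_1(\hat s_i)\chi_1(\hat s_j)Y_{ij},$$
where the sum is over pairs in the same half with $\{\lfloor k\hat s_i\rfloor,\lfloor k\hat s_j\rfloor\}=\{a,b\}$.

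No edge with a nonzero coefficient here was used for $\hat s$ or $\hat\sigma$. Condition on the positions, on $W$, on the edges between the halves, and on $\hat\sigma$. The summands are then independent. On $\mathcal E$, the summand for $\{i,j\}$ has mean $t\delta W_{ab}y_iy_j$, because $\chi_3(s_i)\ne0$ implies $\lfloor k\hat s_i\rfloor=\lfloor ks_i\rfloor$.

The sum of $y_iy_j$ over pairs in the same half is at least $\frac14(\sum_iy_i)^2-n/2$. So (E10) gives
$$\mathbb E\sum_{a\le b}W_{ab}T_{ab}\ge c\delta n^2 .$$
The number of nodes with $\chi_3(s_i)\neq0$ and $\lfloor ks_i\rfloor=a$ has fourth moment at most $C(n/k)^4$. Since $\delta\le k/n$,
$$\mathbb E\sum_{a\le b}T_{ab}^2\le n^2+C\delta^2n^4/k^2+1\le Cn^2 .$$

The set $\mathcal U$ is independent of $(W,T)$, and the entries of $W$ in $\mathcal U$ are uniform given $\Xi$. Donsker–Varadhan and $\log\cosh x\le x^2/2$ give
$$I(t)\ge\sup_{x>0}\ \mathbb E\sum_{(a,b)\in\mathcal U}\Big(xW_{ab}T_{ab}-\frac{x^2}2T_{ab}^2\Big)\ge c_2K,\tag{E11}$$
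where $c_2\in(0,1)$ does not depend on $K_0$.

**Step 6: conclusion.** Take $K_0=32/c_2$. Since $F(0)=0$ and $F(1)\ge cn$, there are $t_-<t_+$ with $F(t_-)=c_2K/2$ and $F(t_+)=C_1\Lambda$. Both are at least $\sqrt\rho/\lambda$. Integrating (E8) gives
$$t_+-t_-\le C(\Lambda/n)\log(e\Lambda/K).$$
By (E4) and (E11), $I(t_+)-I(t_-)\ge c_2K/2$. The mean value theorem completes the proof. ∎

### E.4 Completion of part (c)

**From information to regret.** Fix $t$ as in Proposition E.1, and let $a_e=\mathbb E[P_e\mid\mathbf A_{-e},W]$. Apply (E3) conditionally on $W$ and conditionally on $\Xi$, and subtract. Since $\varphi''\le4$ on $[-1/2,1/2]$,
$$tI'(t)\le8\sum_e\mathbb E\,\mathrm{Var}(a_e\mid\mathbf A_{-e},\Xi).$$

Let $p_0$ and $p_1$ be the values of $P_e^*$ when $A_e$ is set to $0$ and to $1$. Then $a_e=a_ep_1+(1-a_e)p_0$, so $a_e=p_0/(1-p_1+p_0)$. This map is Lipschitz on $[\kappa,1-\kappa]^2$.

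Take any possibly randomized estimator based on $(\mathbf A,\Xi)$, and clip it to $[\kappa,1-\kappa]$. Applying the same map to its two values gives an estimate of $a_e$ that does not use $A_e$. Each value of $A_e$ has conditional probability at least $\kappa$. Hence this estimate has mean squared error at most $C\,\mathbb E(\hat P_e-P_e^*)^2$. Averaging over $W$,
$$\mathbb E\,\mathrm{MSE}(\hat{\mathbf P},\mathbf P^*)\ge\frac{cK}{n\Lambda\log(e\Lambda/K)}.\tag{E12}$$
It remains to choose $(k,\delta)$ so that the source can be simulated from $\Xi$.

**Shifted source.** Suppose $\min\{\Delta^2,n^{-\beta}\}\ge x_-/2$. Put
$$\epsilon=\min\{\Delta,\ n^{-\beta/2},\ \sqrt\Lambda/n\},\qquad k=\lceil n\epsilon\rceil,\qquad\delta=c\epsilon .$$
Then (E2) holds, because $\epsilon(n\epsilon)^\alpha\le1$ and $K\ge c\log n$. Let $g$ be the graphon (E1) with $\delta=0$. It does not depend on $W$, and $\mathrm{GW}(f_{t,W},g)\le\delta\le\Delta$.

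**Identically distributed source.** Otherwise $\min\{N^{-\beta},n/(N^2\log n)\}\ge x_-/2$. Take $g=f_{t,W}$, with
$$k=\Big\lfloor\min\big\{N^{1/(\alpha+1)},\ c_*\sqrt{n/\log n}\big\}\Big\rfloor,\qquad\delta=c\min\{k/N,\ \sqrt\Lambda/n\}.$$
Again (E2) holds. Draw the source positions. Except with probability $n^{-3}$, each sign $W_{ab}$ affects at most $C(N/k)^2$ source edges. For small $c$, Pinsker's inequality shows that the two laws $\mathsf P^\pm_{ab}$ of those edges are within total variation $1/2$. We can therefore write
$$\mathsf P^\pm_{ab}=\tfrac12\mathsf P^0_{ab}+\tfrac12\tilde{\mathsf P}^\pm_{ab}.$$
Draw these edges from $\mathsf P^0_{ab}$ if $(a,b)\in\mathcal U$, and from $\tilde{\mathsf P}_{ab}^{W_{ab}}$ otherwise. The remaining source edges do not depend on $W$. This simulates the source from $\Xi$, up to an error $n^{-3}$ that is negligible in (E12).

In both cases $c\min\{n^2x_-,\Lambda\}\le K\le\Lambda$. Substituting into (E12) gives
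$$\mathcal R(n,N,\Delta)\ge c\min\{1/n,\ \sqrt n\,x_-/\log^{3/2}n\}.\qquad∎$$
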